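# Regression with banded errors in Markov covariates: identifiability and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a functional covariate is recorded once, with an additive error whose covariance is unknown but vanishes beyond distance $\delta$. Existing rates for the regression slope in this setting require a covariate of finite rank with analytic eigenfunctions. We treat rough covariates of infinite rank on $[0,1]^d$. We assume that the covariate is Markov, meaning that its precision operator is an unknown elliptic differential operator, of unknown order $2m$, with smooth coefficients and unique continuation. Examples are Brownian motion, time-varying linear diffusions and nonstationary Matérn fields of integer order. For curves, the slope is identifiable exactly on $(\delta,1-\delta)$. For $d\ge2$, it is identifiable everywhere if and only if $\delta\le\sqrt d/2$. For $\delta<1/2$, under fourth moment conditions, we find the minimax rate for a Hölder slope on compact subsets of the identifiable region, jointly in the sample size and the grid size. If the error is mean-square Hölder of order $m-d/2$, this is the rate of the problem without measurement error. For rougher errors, it is the rate of the problem in which both covariances are known. The upper bound extends to nondegenerate curves with a finite-dimensional hidden state, if the slope is supported inside $(\delta,1-\delta)$.

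**Keywords:** banded covariance, measurement error, precision operator, regression calibration, unique continuation.

## 1 Introduction

### Background

Measurement error in a covariate biases the estimated slope, and in Gaussian models the bias cannot be removed without side information (Fuller, 1987). For functional covariates, the usual side information is that the errors are independent across the observation grid (Yao, Müller and Wang, 2005). Correlated errors have been handled through an instrumental curve (Tekwe et al., 2019), through serial dependence between curves (Chen, Guo and Qiao, 2022), or through an error covariance that is modelled or estimated separately (Jadhav and Ma, 2018; Cai, Xie and Ogden, 2026).

Chakraborty and Panaretos (2017) asked what can be done with one curve per subject, when the error covariance is only known to be banded. They used a theorem of Descary and Panaretos (2019), by which an analytic covariance can be separated from a banded one. For covariates of finite rank with analytic eigenfunctions, and bandwidth $\delta<1/4$, they obtained the rate $n^{-1/2}$. For covariates of infinite rank they proposed a procedure and left its theory open.

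These assumptions exclude the covariates on which the theory of functional regression is centred. Those have polynomially decaying eigenvalues, as Brownian motion does, and their error-free rates were found by Hall and Horowitz (2007). Descary and Panaretos show by counterexample that analyticity cannot simply be dropped. It is therefore unclear whether such a covariate can be told apart from a banded error of the same roughness and, if so, at what statistical cost.

### Our Setup and Contributions

Let $D=(0,1)^d$, with centre $t_0$. The model is

$$y=y_0+\int_D X(t)\beta(t)\,dt+\epsilon,\qquad W=X+U. \tag{1.1}$$

The response and the values of the square integrable slope $\beta$ lie in a separable Hilbert space, so the response may be scalar or functional. The variables $X,U,\epsilon$ are centred and mutually uncorrelated. The covariance kernel $k_X$ is continuous on $\bar D^2$, and $\mathscr K_X$ is its integral operator. The error is *$\delta$-banded*: $k_U(t,u)=0$ for $|t-u|>\delta$. Consequently,

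$$\gamma:=\operatorname{cov}(y,W(\cdot))=\mathscr K_X\beta,\qquad k_W(t,u)=k_X(t,u)\quad\text{for }|t-u|>\delta. \tag{1.2}$$

Bandedness says that the *covariance* of $U$ is local. We assume that the *precision* of $X$ is local, that is, $\mathscr K_X$ is inverted by an unknown differential operator $\mathscr L$ of order $2m$. Regression calibration then reads $\beta=\mathscr L\gamma$, and there is no need to extrapolate $k_X$ into the band. Each distant point $u$ supplies an observable solution $k_X(\cdot,u)$ of $\mathscr Lf=0$ near $t$. We show that these solutions determine $\mathscr L$ stably.

Our results are as follows.

1. **Identifiability (Section 2).** Analyticity can be replaced by an elliptic equation with unique continuation, even though the equation is unknown and may differ between competing models. For Markov covariates, the resulting region for curves and bandwidth threshold for fields are exact.

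2. **Minimax rate (Section 3).** Let $X$ be Markov and $\delta<1/2$. Observe $n$ subjects on $N^d$ grid points. Let $\beta$ have non-integer Hölder smoothness $s$, and let $U$ have mean-square smoothness $\nu\ge0$. Under fourth moment conditions, the minimax $L^2$ rate on interior cubes of the identifiable region is

$$\rho=n^{-s/(2s+4m-2\nu_*)}+N^{-s},\qquad \nu_*=\min(\nu,\,m-d/2). \tag{1.3}$$

   The rate does not depend on $\delta$. For $\nu\ge m-d/2$ it is the error-free rate.

3. **Hidden states (Section 4).** The rate $\rho$ is also attained for curves such as a finite rank analytic process plus a Brownian motion, provided the slope is supported inside $(\delta,1-\delta)$.

Several ingredients have precedents. Heise (1969) separated a Markov sequence from uncorrelated errors using three time points, and Lemma 2 is a continuous version of his identity. Schennach and Starck (2025) use neighbouring sites as repeated measurements in pointwise spatial regression. Naepels and Panaretos (2026) estimate Markov covariances of curves under i.i.d. errors. Fitting a differential operator to curves is the principal differential analysis of Ramsay (1996), and Kneip, Poß and Sarda (2016) take second differences of $\gamma$ to locate points of impact. Reading the coefficients of an elliptic operator, up to a factor, from derivatives of its solutions is an idea from hybrid inverse problems (Bal and Uhlmann, 2013). We know of no earlier rate for the slope of a rough covariate under unknown banded error without auxiliary data.

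Our estimator uses $s$, $\nu$ and an upper bound on the bandwidth, and we do not study adaptation to $s$ and $\nu$. For fields with $1/2\le\delta\le\sqrt d/2$ we prove identifiability but no rate.

## 2 Identifiability

### 2.1 The covariates

Apart from estimates, all differential operators have real $C^\infty$ coefficients on $D$. An operator has *unique continuation* if any solution on a connected open set that vanishes on a nonempty open subset vanishes identically. This holds for ordinary differential operators with nonvanishing leading coefficient and for second order elliptic operators (Aronszajn, 1957). It passes to products, by treating one factor at a time.

**Definition 1.** The covariate is *Markov of order $m$*, for an integer $m>d/2$, if there is an operator $\mathscr L=\sum_{|\alpha|\le2m}\ell_\alpha\partial^\alpha$ with unique continuation such that $(-1)^m\sum_{|\alpha|=2m}\ell_\alpha(t)\xi^\alpha>0$ for $\xi\ne0$, and

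$$\mathscr K_X\mathscr L\phi=\phi\qquad\text{for all }\phi\in C_c^\infty(D). \tag{2.1}$$

This condition involves only second moments, and it imposes no boundary conditions. See Pitt (1971) for its relation to the Markov property of Gaussian fields. It implies that $\mathscr K_X$ has infinite rank and that

$$\operatorname{cov}(\langle X,\mathscr L\phi\rangle,\langle X,\mathscr L\psi\rangle)=\langle\mathscr L\phi,\psi\rangle . \tag{2.2}$$

Hence $\mathscr L$ is formally self-adjoint, and $\mathscr L\mathscr K_Xf=f$ in $D$ for every square integrable $f$. In particular, $\beta=\mathscr L\gamma$.

There are two main families of examples.

- For $d=1$, let $AX$ be $\sigma$ times white noise. Here $A$ is any monic differential operator of order $m$, its coefficients and $\sigma>0$ are smooth on $[0,1]$, and the initial values are independent of the noise. Then $\mathscr L=A^*\sigma^{-2}A$. This covers Brownian motion, its iterated integrals and time-varying Ornstein–Uhlenbeck processes.
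- For any $d$, let $A=\kappa^2-\nabla\cdot H\nabla$ have smooth positive coefficients, with Dirichlet conditions on a smooth domain containing $\bar D$. The field with covariance $\sigma A^{-m}\sigma$ has $\mathscr L=\sigma^{-1}A^m\sigma^{-1}$. These are the nonstationary Matérn fields of Lindgren, Rue and Lindström (2011).

Identifiability holds in a larger class.

**Definition 2.** A continuous covariance kernel $k$ is of *type A* if it is real analytic off the diagonal of $D^2$. It is of *type E* if some elliptic operator $P$ with unique continuation satisfies $P\,k(\cdot,u)=0$ on $D\setminus\{u\}$ for every $u\in D$.

Type A contains the covariates of Chakraborty and Panaretos (2017), and type E contains all Markov covariates. Type E is preserved by smooth warping and by smooth positive amplitude modulation, so its members need not be analytic anywhere.

We use three standard facts (Taylor, 2011). Let $P$ be elliptic of order $r$, and let $Q'$ and $Q''$ be compact cubes in $D$, with $Q'$ in the interior of $Q''$. In (E1) and (E2), $f$ is bounded and $Pf$ is taken in the sense of distributions.

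- **(E1)** For integers $j\ge-r$, $\|f\|_{H^{j+r}(Q')}\le C(\|Pf\|_{H^j(Q'')}+\|f\|_\infty)$.
- **(E2)** For non-integer $s>0$, $\|f\|_{C^{s+r}(Q')}\le C(\|Pf\|_{C^s(Q'')}+\|f\|_\infty)$.
- **(E3)** For smooth $\phi$ supported in $Q'$, $\|\phi\|^2_{H^m}\le C(\langle\mathscr L\phi,\phi\rangle+\|\phi\|_{L^2}^2)$. This is Gårding's inequality.

Off the diagonal, a kernel of type E solves the elliptic equation $(P_t^*P_t+P_u^*P_u)k=0$ in $2d$ variables. By (E1), it is jointly smooth there.

### 2.2 Separation of the covariate from the error

**Theorem 1.** Consider two models (1.1) with $\delta$-banded errors, $0<\delta$, and with the same $k_W$ and $\gamma$. Suppose that each of the covariate kernels $k,k'$ is of type A or of type E. Let $\beta,\beta'$ be the slopes.

(a) If $d\ge2$ and $\delta\le\sqrt d/2$, then $k=k'$ and $\mathscr K_X(\beta-\beta')=0$. If either covariate is Markov, then $\beta=\beta'$ almost everywhere.

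(b) If $d=1$ and $\delta<1/2$, then $k=k'$ outside $[0,\delta]^2\cup[1-\delta,1]^2$. If either covariate is Markov, then $\beta=\beta'$ almost everywhere on $(\delta,1-\delta)$.

**Remark 1.** The analytic argument of Descary and Panaretos uses the fact that $k-k'$ is again analytic. Here the two kernels may solve different equations, and no equation for their difference is given. We therefore apply unique continuation twice, once in each variable.

*Proof.* If both kernels are of type A, then $k-k'$ is analytic off the diagonal and vanishes on an open subset of each component. So $k=k'$.

Otherwise we may assume that $k$ is of type E, with operator $P$. For $t\ne u$, put $g(t,u)=P_tk'(t,u)$. By (1.2), $g=0$ when $|t-u|>\delta$. For fixed $t$, the function $g(t,\cdot)$ is analytic if $k'$ is of type A. If $k'$ is of type E with operator $P'$, it solves $P'_ug=P_tP'_uk'=0$. In both cases, $g(t,\cdot)$ vanishes on every component of $D\setminus\{t\}$ that contains a point farther than $\delta$ from $t$.

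In case (a), $D\setminus\{t\}$ is connected, and it contains such a point whenever $t\ne t_0$. By continuity, $g=0$ off the diagonal. Thus $(k-k')(\cdot,u)$ is annihilated by $P$ on $D\setminus\{u\}$. For $u\neq t_0$ it vanishes on a nonempty open set, and hence everywhere. Continuity gives $k=k'$.

In case (b), $g(t,u)=0$ whenever $u<t$ and $t>\delta$. Fix $u<1-\delta$. Then $(k-k')(\cdot,u)$ is annihilated by $P$ on $(\max(u,\delta),1)$ and vanishes on $(u+\delta,1)$. So it vanishes on the whole of the former interval. Symmetry and continuity give the claim about the kernels.

It follows that $k(t,\cdot)=k'(t,\cdot)$ for all $t\in D$ in case (a), and for all $t\in(\delta,1-\delta)$ in case (b). By (1.2), $\mathscr K_X(\beta-\beta')=0$ on that set, whichever of the two kernels is used. If one covariate is Markov, apply its operator $\mathscr L$, which is local. ∎

Both restrictions are necessary.

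**Proposition 1.** Suppose either that $d=1$, $\delta<1$ and $I$ is an open interval in $(0,\delta)$ or in $(1-\delta,1)$, or that $d\ge2$, $\delta>\sqrt d/2$ and $I$ is a neighbourhood of $t_0$. Then there are two Gaussian models with Markov covariates and $\delta$-banded errors in which $(y,W)$ has the same law but the slopes differ on $I$.

*Proof.* It suffices to find Markov kernels $k,k'$ with $\mathscr L\neq\mathscr L'$ on $I$, and banded covariances with $k+k_U=k'+k_U'$. Indeed, choose $\phi\in C_c^\infty(I)$ with $\mathscr L\phi\ne\mathscr L'\phi$. By (2.1), the slopes $\mathscr L\phi$ and $\mathscr L'\phi$ both give $\gamma=\phi$. The variances of $\epsilon$ can then be chosen to match those of $y$.

Take a nonzero $\psi\ge0$ in $C_c^\infty(I)$ and put $g=1+\psi$.

For $d=1$, reflection reduces the claim to $I\subset(0,\delta)$. Let $V$ be a Brownian motion, and take $\psi$ so small that $t/g(t)$ has positive derivative. The processes $V(t)$ and $g(t)V(t/g(t))$ are Markov, with kernels

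$$k(t,u)=t\wedge u,\qquad k'(t,u)=(t\wedge u)\,g(t\vee u).$$

We have $\mathscr L'g=0$ and $\mathscr Lg=-\psi''\neq0$. On $[0,\delta]^2$ put $k_U=k'-tu/\delta$ and $k'_U=k-tu/\delta$, and let both vanish elsewhere. On that square they are the conditional covariances of the two processes given their values at $\delta$. They are therefore banded covariances, and $k+k_U=k'+k'_U$.

For $d\ge2$, let $k$ be any Markov kernel and let $k'=(g\otimes g)k$, so that $\mathscr L'=g^{-1}\mathscr Lg^{-1}$. Take $\psi$ supported close to $t_0$. Take a finite smooth partition of unity $(\chi_j)$ on $\bar D$, so fine that each $\operatorname{supp}\psi\cup\operatorname{supp}\chi_j$ has diameter at most $\delta$. Then

$$k_U=k\Big\{\psi^{\otimes2}+\tfrac12\sum_j(\psi+\chi_j)^{\otimes2}\Big\},\qquad k'_U=\tfrac12\,k\sum_j(\psi-\chi_j)^{\otimes2}$$

are banded covariances with $k_U-k_U'=k'-k$. ∎

## 3 Methodology and Theoretical Properties

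In this section $0<\delta<1/2$, and $X$ is Markov of order $m$ unless stated otherwise. Fix a closed cube $Q\subset D$ centred at $t_0$. If $d=1$, we require $Q\subset(\delta,1-\delta)$. If $d\ge2$, we require its side to exceed $2\delta$. Every compact subset of the identifiable region lies in such a cube.

Write $\ell(t)=(\ell_\alpha(t))_{|\alpha|\le2m}=a(t)e(t)$, where $a>0$ and $|e|=1$. We first express the order $m$, the direction $e$ and the scale $a$ through the values of $k_X$ off the band.

### 3.1 The order and the direction

Choose a smooth weight $w\ge0$ with compact support in $\{(t,u)\in D^2:|t-u|>\delta\}$. We require that, for each $t\in Q$, the function $w(t,\cdot)$ be positive somewhere in every component of $D\setminus\{t\}$. Such a weight exists because $Q$ is compact. Define

$$G_j(t)=\int_D w(t,u)\,J_j(t,u)J_j(t,u)^\top du,\qquad J_j(t,u)=\big(\partial_t^\alpha k_X(t,u)\big)_{|\alpha|\le2j}. \tag{3.1}$$

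**Lemma 1.** For $t\in Q$, the matrix $G_j(t)$ is nonsingular if $j<m$, and the null space of $G_m(t)$ is spanned by $e(t)$.

*Proof.* Since $\mathscr L_tk_X=0$ off the diagonal, $G_m(t)e(t)=0$.

Conversely, suppose that $G_m(t)x=0$, and put $R=\sum x_\alpha\partial^\alpha$. The function $u\mapsto R_tk_X(t,u)$ is annihilated by $\mathscr L$ on $D\setminus\{t\}$, and it vanishes where $w(t,u)>0$. By unique continuation, it vanishes on $D\setminus\{t\}$.

By (E1), the functional $\phi\mapsto(R\mathscr K_X\phi)(t)$ is a distribution on $D$. We have just shown that it is supported at $t$. So it equals $\phi\mapsto(A\phi)(t)$ for an operator $A$ with constant coefficients. Replacing $\phi$ by $\mathscr L\phi$ and using (2.1) gives

$$(A\mathscr L\phi)(t)=(R\phi)(t)\qquad\text{for all }\phi\in C_c^\infty(D).$$

Principal symbols multiply, and $R$ has order at most $2m$. Hence $A$ is a scalar, and $x$ is a multiple of $\ell(t)$.

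For $j<m$, pad a null vector of $G_j(t)$ with zeros. The result is a multiple of $\ell(t)$ whose entries of order $2m$ vanish, so it is zero. ∎

We fix the sign of $e$ by requiring its coefficient of $\partial_1^{2m}$ to have the sign of $(-1)^m$.

### 3.2 The scale for curves

Let $d=1$, and let $k_X$ be any kernel of type E. Let $f=(f_1,\dots,f_r)^\top$ be a fundamental system of its differential equation. On the triangle $u<t$, the kernel solves this equation in each variable. So there is a constant matrix $\Lambda$ with

$$k_X(u,t)=k_+(u,t):=f(u)^\top\Lambda f(t)\qquad(u\le t).$$

The function $k_+$ is smooth on all of $D^2$. Put $\kappa_j(t)=(\partial_2^j-\partial_1^j)k_+(t,t)$. This is the jump at $t$ of the $j$th derivative of $k_X(t,\cdot)$.

Choose closed intervals $E_0,E_1\subset D$ to the left and to the right of $Q$, both farther than $\delta$ from $Q$. Let $\mathscr H:L^2(E_1)\to L^2(E_0)$ have kernel $k_X$. It has finite rank, and we write $\mathscr H^-$ for its Moore–Penrose inverse.

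**Lemma 2.** For all $u,t\in Q$,

$$k_+(u,t)=\big\langle k_X(u,\cdot)|_{E_1},\ \mathscr H^-\,k_X(\cdot,t)|_{E_0}\big\rangle . \tag{3.2}$$

If $X$ is Markov of order $m$, then $a=1/(e_{2m}\kappa_{2m-1})$.

*Proof.* Define $F_i:\mathbb R^r\to L^2(E_i)$ by $F_ix=f^\top x$. Both maps are injective, and $\mathscr H=F_0\Lambda F_1^*$. Cancelling $F_0$ and $F_1^*$ in $\mathscr H\mathscr H^-\mathscr H=\mathscr H$ gives

$$\Lambda F_1^*\mathscr H^-F_0\Lambda=\Lambda.$$

Multiplying by $f(u)^\top$ on the left and by $f(t)$ on the right gives (3.2).

In the Markov case, $\mathscr Lk_X(t,\cdot)$ is the unit mass at $t$. Hence $\kappa_j=0$ for $j<2m-1$, and $\ell_{2m}\kappa_{2m-1}=1$. ∎

### 3.3 The scale for fields

For $d\ge2$, the off-diagonal blocks of $k_X$ need not have finite rank. We use self-adjointness to determine $a$ up to a constant, and a flux through a shell to determine the constant.

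Let $q_j(t,\xi)=\sum_{|\alpha|=j}e_\alpha(t)\xi^\alpha$. All balls below are centred at $t_0$. Choose $r_1>\delta$ and an open ball $B\subset Q$ of radius larger than $r_1$. Let $B_0$ be the ball of radius $r_0=(r_1-\delta)/3$.

Let $\chi\in C_c^\infty(B)$ equal one on the ball of radius $r_1$. Let $\tilde\chi\in C_c^\infty(B)$ equal one on the part of $\operatorname{supp}\chi$ outside that ball, and vanish on the ball of radius $r_1-r_0$. Then $\operatorname{supp}\tilde\chi$ is at distance at least $\delta+r_0$ from $B_0$.

**Lemma 3.** (a) The vector $\nabla\log a(t)$ is the unique $x\in\mathbb R^d$ that satisfies the following identity between polynomials in $\xi$:

$$\sum_i x_i\,\partial_{\xi_i}q_{2m}=2q_{2m-1}-\sum_i\partial_{t_i}\partial_{\xi_i}q_{2m}. \tag{3.3}$$

(b) The operator $\mathscr L_1=\mathscr L/a(t_0)$ is an isomorphism from $H_0^m(B)$ to $H^{-m}(B)$. Define $v$ and $z$ by

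$$\mathscr L_1v=0,\quad v-1\in H_0^m(B),\qquad z(u)=\big\langle\mathscr L_1(\chi v),\,\tilde\chi\,k_X(u,\cdot)\big\rangle,\quad u\in B_0. \tag{3.4}$$

Then $z\not\equiv0$ and $a(t_0)=\|v\|_{L^2(B_0)}/\|z\|_{L^2(B_0)}$.

*Proof.* (a) Equating the terms of order $2m-1$ in $\mathscr L=\mathscr L^*$ gives

$$2aq_{2m-1}=\sum_i\partial_{t_i}\partial_{\xi_i}(aq_{2m}),$$

which is (3.3). At $\xi=x$, the left side of (3.3) equals $2m\,q_{2m}(t,x)$. By ellipticity this is nonzero for $x\ne0$, so the linear system is injective.

(b) For $\phi\in C_c^\infty(B)$, (2.1) gives $\phi(u)=\operatorname{cov}(X(u),\langle X,\mathscr L\phi\rangle)$. By (2.2), $\phi(u)^2\le k_X(u,u)\langle\mathscr L\phi,\phi\rangle$. Together with (E3), this makes $\mathscr L$ coercive on $H_0^m(B)$, and the Lax–Milgram lemma gives the isomorphism.

The function $v$ is smooth by (E1). It is not identically zero, because $1\notin H_0^m(B)$. By unique continuation, it is not identically zero on $B_0$.

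Finally, $\tilde\chi=1$ on the support of $\mathscr L(\chi v)$. Applying (2.1) to $\chi v$ gives $v=a(t_0)z$ on $B_0$. ∎

### 3.4 The estimator

Take one fixed node in each interval $((j-1)/N,j/N)$, $1\le j\le N$, and let $(t_i)$ be the resulting product grid in $D$. We observe $n$ independent copies of $(y,(W(t_i))_i)$. Let $\widehat K_W$ and $\widehat\gamma$ be the empirical covariance and cross-covariance on the grid.

For a degree $p$ and a bandwidth $h$ with $4(p+1)/N\le h\le 1$, we use a linear smoother $S_hf=\sum_i\omega_i(\cdot)f(t_i)$ with three properties:

- It reproduces polynomials of degree $p$.
- We have $\omega_i(t)=0$ for $\|t-t_i\|_\infty>h$, and only $O(h^{-d})$ of the functions $\omega_i$ are nonzero.
- For every $\alpha$, $\sum_i|\partial^\alpha\omega_i(t)|\le C_\alpha h^{-|\alpha|}$.

To construct it, cover $[0,1]$ by $O(1/h)$ overlapping intervals of length $h$. In each interval, interpolate at $p+1$ nodes that are at least $h/(2p+2)$ apart. Join the interpolants by a smooth partition of unity, and take tensor products.

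Subtracting the Taylor polynomial at $t$ shows that, if $f$ is $C^r$ near $t$,

$$|\partial^\alpha(S_hf-f)(t)|\le Ch^{r-|\alpha|}\|f\|_{C^r},\qquad|\alpha|<r\le p+1. \tag{3.5}$$

The same bound holds for $S_h\otimes S_h$ in $2d$ variables.

The procedure is as follows.

**Step 1.** Let $b_0=1/\log(n\wedge N)$. For $j=1,2,\dots$, compute (3.1) at $t_0$ from $(S_{b_0}\otimes S_{b_0})\widehat K_W$, using degree $2j$. Let $\widehat m$ be the first $j$ for which the smallest eigenvalue is at most $b_0^{1/2}$. Use $\widehat m$ in place of $m$ below.

**Step 2.** Fix any integer $p>3m+s$ with $(p-3m)/(p+1+d)>s/(s+m)$. Using degree $p$, put

$$b=\max\big\{n^{-1/(2(p+1+d))},\ 4(p+1)/N\big\},\qquad \widehat k=(S_b\otimes S_b)\widehat K_W .$$

Compute $\widehat G_m$ from $\widehat k$. Let $\widehat e(t)$ be the unit eigenvector for its smallest eigenvalue, with the sign convention of Section 3.1.

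**Step 3 (curves).** Form the operator on $E_0\times E_1$ with kernel $\widehat k$, and delete its singular values below $b^{1/2}$. Substitute this operator and $\widehat k$ into Lemma 2 to obtain $\widehat k_+$ and $\widehat a$.

**Step 3 (fields).** Solve (3.3), with $\widehat e$ in place of $e$, by least squares on the polynomial coefficients. Integrate the solution along the segment from $t_0$ to $t$ and exponentiate. This estimates $a(t)/a(t_0)$, and multiplying by $\widehat e$ gives $\widehat{\mathscr L}_1$. Substitute $\widehat{\mathscr L}_1$ and $\widehat k$ into Lemma 3(b) to obtain $\widehat a(t_0)$, and hence $\widehat a$.

**Step 4.** Let $\widehat{\mathscr L}$ have coefficients $\widehat\ell=\widehat a\,\widehat e$. Using degree $p$, define the regression calibration estimator

$$\widehat\beta=\widehat{\mathscr L}S_h\widehat\gamma,\qquad h=\max\big\{n^{-1/(2s+4m-2\nu_*)},\ 4(p+1)/N\big\}.$$

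If a step is undefined, set $\widehat\beta=0$. The proof below shows that the probability of this tends to zero.

### 3.5 Rates of convergence

For $r>0$, the $C^r$ norm bounds the derivatives up to order $\lceil r\rceil-1$, together with the Hölder constant of exponent $r-\lceil r\rceil+1$ of the highest ones. The $C^0$ norm is the supremum norm.

Fix $k_X$, a non-integer $s>0$, $\nu\ge0$ and $M\ge12$. Let $\mathcal P$ be the set of models (1.1) with this $k_X$ and with $\delta$-banded errors that satisfy the following conditions.

- The slope has $C^s$ norm at most $M$.
- The map $t\mapsto U(t)\in L^2(\mathbb P)$ has $C^\nu$ norm at most $M$.
- We have $E\|y-Ey\|^4\le M$, and $EZ^4\le M(EZ^2)^2$ for every finite linear combination $Z$ of values of $W$.

Constants may depend on $k_X,\delta,Q,s,\nu,M$ and on the fixed choices made in the procedure.

**Theorem 2.** Let $X$ be Markov of order $m$, and let $0<\delta<1/2$. As $n,N\to\infty$ at any relative speed, the following hold uniformly over $\mathcal P$.

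(a) $\mathbb P(\widehat m=m)\to1$.

(b) $\sup_Q|\widehat\ell-\ell|=O_P(\eta)$, where $\eta=n^{-(p-3m)/(2(p+1+d))}+N^{-(p-3m)}$.

(c) $\|\widehat\beta-\beta\|_{L^2(Q)}=O_P(\rho)$, with $\rho$ as in (1.3).

**Remark 2.** The exponent of $n$ in (b) approaches $-1/2$ as $p$ increases. So the precision operator is recovered at a nearly parametric rate, however rough the error is.

**Remark 3.** For $d=1$ and $\nu\ge m-1/2$, the first term of $\rho$ is $n^{-s/(2s+2m+1)}$. This is the rate of Hall and Horowitz (2007) for eigenvalues of order $j^{-2m}$ and slope coefficients of order $j^{-s-1/2}$. For a first order covariate such as Brownian motion, every banded error with a Lipschitz covariance has the required smoothness, and a grid of order $n^{1/(2s+3)}$ points suffices.

*Proof of Theorem 2.* Let $F$ be a compact subset of $\{(t,u)\in D^2:|t-u|>\delta\}$ that contains all the pairs used in Steps 1–3. Consider a smoother of any fixed degree $p$, with a small bandwidth $b$.

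On $F$, it uses $O(b^{-2d})$ entries of $\widehat K_W$, all of them off the band. Each estimates the corresponding value of $k_X$ with mean squared error $O(1/n)$. The largest error is therefore $O_P(n^{-1/2}b^{-d})$. Since $k_X$ is smooth near $F$, (3.5) gives

$$\max_{|\alpha|\le j}\ \sup_F\big|\partial^\alpha\{(S_b\otimes S_b)\widehat K_W-k_X\}\big|=O_P\big(b^{p+1-j}+n^{-1/2}b^{-d-j}\big),\qquad j\le p. \tag{3.6}$$

(a) For each $j\le m$, (3.6) shows that the matrix in Step 1 is within $O_P(b_0)$ of $G_j(t_0)$. By Lemma 1, its smallest eigenvalue has a positive limit if $j<m$, and it is $O_P(b_0)$ if $j=m$. This proves (a). From now on we work on the event $\widehat m=m$.

(b) With the bandwidth of Step 2, (3.6) shows that $\widehat k-k_X$ and its derivatives up to order $3m+1$ are $O_P(\eta)$ on $F$. Hence $\widehat G_m-G_m$ and its derivatives up to order $m+1$ are $O_P(\eta)$ on $Q$.

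By Lemma 1, the smallest eigenvalue of every matrix in the compact set $G_m(Q)$ is simple. The signed unit eigenvector is thus a smooth function of the matrix in a neighbourhood of that set. The chain rule gives

$$\|\widehat e-e\|_{C^{m+1}(Q)}=O_P(\eta). \tag{3.7}$$

Suppose that $d=1$. The operator with kernel $\widehat k$ is within $O_P(\eta)$ of $\mathscr H$, and $\eta=o(b^{1/2})$. With probability tending to one, its truncation has the same rank as $\mathscr H$. The truncation is also within $O_P(\eta)$ of $\mathscr H$, and its nonzero singular values are bounded below. Now use the inequality of Wedin (1973),

$$\|A_1^--A_2^-\|\le3\max(\|A_1^-\|,\|A_2^-\|)^2\,\|A_1-A_2\|.$$

It shows that $\mathscr H^-$ is estimated with error $O_P(\eta)$. Differentiating (3.2) then gives

$$\max_{|\alpha|\le2m}\ \sup_{Q^2}|\partial^\alpha(\widehat k_+-k_+)|=O_P(\eta). \tag{3.8}$$

Since $e_{2m}\kappa_{2m-1}$ is bounded away from zero on $Q$, part (b) follows for curves.

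Suppose that $d\ge2$. The system (3.3) is injective at every point of the compact set $Q$. Its least squares solution is therefore a smooth function of $(e,\nabla e)$ near their true values. By (3.7), the coefficients of $\widehat{\mathscr L}_1-\mathscr L_1$ are $O_P(\eta)$ in $C^m(Q)$. After at most $m$ integrations by parts, this gives

$$\|\widehat{\mathscr L}_1-\mathscr L_1\|_{H^m(B)\to H^{-m}(B)}=O_P(\eta).$$

By Lemma 3(b) and a Neumann series, $\widehat{\mathscr L}_1$ is invertible on $H^m_0(B)$ with probability tending to one, and $\|\widehat v-v\|_{H^m(B)}=O_P(\eta)$.

In the pairing (3.4), the first factor is thus estimated within $O_P(\eta)$ in $H^{-m}(B)$. By (3.6), the second is estimated within $O_P(\eta)$ in $H_0^m(B)$, uniformly for $u\in B_0$. So $\sup_{B_0}|\widehat z-z|=O_P(\eta)$. As $z\not\equiv0$, we get $\widehat a(t_0)-a(t_0)=O_P(\eta)$. This proves (b) for fields.

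(c) Since $\mathscr L\gamma=\beta$, (E2) bounds the $C^{2m+s}$ norm of $\gamma$ near $Q$, uniformly over $\mathcal P$. For a functional response, apply (E2) to the inner product of $\gamma$ with each unit vector. By (3.5),

$$\sup_Q\|\partial^\alpha(S_h\gamma-\gamma)\|\le Ch^s,\qquad|\alpha|\le2m.$$

Fix $t\in Q$ and $|\alpha|\le2m$, and write $\mu(f)=\partial^\alpha S_hf(t)$. Then $\mu(\widehat\gamma)$ is the empirical covariance of $y$ and $\mu(W)$. The fourth moment conditions and the Cauchy–Schwarz inequality give

$$E\|\mu(\widehat\gamma)-\mu(\gamma)\|^2\le Cn^{-1}\{\operatorname{var}\mu(X)+\operatorname{var}\mu(U)\}.$$

We claim that both variances are at most $Ch^{2\nu_*-4m}$. For $|\alpha|<m$, the trivial bound $Ch^{-2|\alpha|}$ suffices, because $\nu_*<m$. So let $|\alpha|\ge m$. Then $\mu$ annihilates polynomials of degree less than $m$.

On the cube of radius $h$ about $t$, the process $U$ is within $Ch^{\nu_*}$, in $L^2(\mathbb P)$, of a random polynomial of degree less than $m$. This proves the claim for $U$.

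For $X$, let $\zeta$ be any random variable of unit variance, and put $g=\operatorname{cov}(\zeta,X(\cdot))$. Then $\|g\|_\infty\le C$. For $\phi$ supported in a fixed compact cube of $D$, (2.2) gives

$$|\langle g,\mathscr L\phi\rangle|\le\langle\mathscr L\phi,\phi\rangle^{1/2}\le C\|\phi\|_{H^m}.$$

By (E1) with $j=-m$, the $H^m$ norm of $g$ near $Q$ is bounded independently of $\zeta$. Since $m>d/2$, the Bramble–Hilbert lemma (Brenner and Scott, 2008, Section 4.3) provides a polynomial of degree less than $m$ that is uniformly within $Ch^{m-d/2}\|g\|_{H^m}$ of $g$ on the cube of radius $h$ about $t$. Therefore

$$|\operatorname{cov}(\zeta,\mu(X))|=|\mu(g)|\le Ch^{m-d/2-|\alpha|}\le Ch^{\nu_*-2m}.$$

Taking the supremum over $\zeta$ proves the claim.

Combining the bias and the variance, and using the choice of $h$, we obtain

$$E\|\partial^\alpha(S_h\widehat\gamma-\gamma)\|_{L^2(Q)}^2\le C\big(h^{2s}+n^{-1}h^{2\nu_*-4m}\big)\le C\rho^2,\qquad|\alpha|\le2m. \tag{3.9}$$

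Finally,

$$\widehat\beta-\beta=\widehat{\mathscr L}(S_h\widehat\gamma-\gamma)+(\widehat{\mathscr L}-\mathscr L)\gamma .$$

By (b) and (3.9), the two terms are $O_P(\rho)$ and $O_P(\eta)$ in $L^2(Q)$. The choice of $p$ and the inequality $2m-\nu_*>m$ give $\eta=o(\rho)$. ∎

### 3.6 Optimality

The rate cannot be improved at any Markov covariance.

**Theorem 3.** Under the assumptions of Theorem 2, there is $c>0$ such that

$$\liminf_{n,N\to\infty}\ \inf_{\widetilde\beta}\ \sup_{\mathcal P}\ \mathbb P\big(\|\widetilde\beta-\beta\|_{L^2(Q)}\ge c\rho\big)\ge\tfrac12 .$$

This remains true if the estimators are given $k_X$ and $k_U$. If $\nu\ge m-d/2$, it remains true in the submodel $U=0$.

*Proof.* It suffices to consider a scalar response with $y_0=0$. Take $X,U,\epsilon$ independent and Gaussian, with $\operatorname{var}\epsilon=1$.

Fix a nonzero $\phi\in C_c^\infty(D)$. For small $h$, choose $J\asymp h^{-d}$ disjoint cubes $z_j+hD$ in $Q$. Put $\phi_j=\phi((\cdot-z_j)/h)$ and $\tau_j=\langle\mathscr L\phi_j,\phi_j\rangle$. Scaling and ellipticity give

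$$0<\tau_j\le Ch^{d-2m},\qquad\|\mathscr L\phi_j\|_{L^2}^2\ge C^{-1}h^{d-4m}.$$

For $\sigma\in\{-1,1\}^J$ and independent standard normal variables $\zeta_j$, set

$$\beta_\sigma=\theta\sum_j\sigma_j\mathscr L\phi_j,\qquad\theta=c_0h^{s+2m},\qquad U=\lambda\sum_j\zeta_j\phi_j,$$

where $0\le\lambda\le c_1h^\nu$. By (2.1) and the disjointness of the supports,

$$\gamma=\theta\sum_j\sigma_j\phi_j,\qquad \operatorname{var}y=1+\theta^2\sum_j\tau_j.$$

The variance does not depend on $\sigma$, and it is at most $2$ for small $h$. For small $c_0$, $c_1$ and $h$, all these models belong to $\mathcal P$.

*The grid term.* Take $\lambda=0$ and $h=1/(2N)$. Each grid cell contains an open cube of side $h$ with no node, and we use these cubes. Then $\gamma$ vanishes on the grid, so the law of the data does not depend on $\sigma$. On the other hand, $\|\beta_\sigma-\beta_{-\sigma}\|_{L^2(Q)}\ge C^{-1}c_0N^{-s}$. This gives the bound with $N^{-s}$ in place of $\rho$.

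*The sampling term.* Take $h=n^{-1/(2s+4m-2\nu_*)}$. Let $\lambda=c_1h^\nu$ if $\nu<m-d/2$, and $\lambda=0$ otherwise.

Reveal to the estimator the additional variables $Z_j=\langle W,\mathscr L\phi_j\rangle$. By (2.1),

$$\operatorname{cov}(Z_j,W(\cdot))=(1+\lambda^2\tau_j)\phi_j.$$

So the $Z_j$ are independent, with variances $\tau_j(1+\lambda^2\tau_j)$, and

$$E(y\mid W)=\theta\sum_j\frac{\sigma_jZ_j}{1+\lambda^2\tau_j}.$$

The conditional variance of $y$ is at least one. Neither it nor the law of $W$ depends on $\sigma$. The Kullback–Leibler divergence between any two of the sample laws is therefore at most

$$\Delta:=2n\theta^2\sum_j\frac{\tau_j}{1+\lambda^2\tau_j}\le Cn\theta^2Jh^{-2\nu_*}=Cc_0^2J.$$

By the Varshamov–Gilbert lemma, there are $K\ge2^{J/8}$ sign vectors at mutual Hamming distance at least $J/8$. Their slopes are separated in $L^2(Q)$ by a constant multiple of $h^s$. By Fano's inequality, any rule for choosing among them errs with probability at least $1-(\Delta+\log2)/\log K$ under one of them. See Tsybakov (2009, Chapter 2) for both results. This probability exceeds $1/2$ for small $c_0$ and large $n$.

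Using the construction that corresponds to the larger term of $\rho$ completes the proof. ∎

## 4 Case when $X$ is not Markov but has a hidden state

Let $d=1$. A natural covariate of infinite rank is a finite rank signal plus an independent rough component. Such a sum is generally not Markov, but it can be of type E.

For example, add a Brownian motion to a finite rank process whose eigenfunctions are analytic on $[0,1]$. Let $\mathcal V$ be the span of $1$, $t$ and these eigenfunctions. By analyticity and compactness, there is an $r$ such that the map $f\mapsto(f(t),\dots,f^{(r-1)}(t))$ is injective on $\mathcal V$ for every $t$. Then $f^{(r)}(t)$ is a linear function of this vector, with coefficients that can be chosen smooth in $t$. This is the required differential equation. The example satisfies conditions (i) and (ii) below with $m=1$.

We keep the notation $k_+$ and $\kappa_j$ of Section 3.2, and the class $\mathcal P$ of Section 3.5.

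**Theorem 4.** Let $d=1$, $0<\delta<1/2$ and $Q\subset(\delta,1-\delta)$. Let $k_X$ be of type E, and suppose that:

(i) for a known $m\ge1$, we have $\kappa_j=0$ on $D$ for $j<2m-1$, and $\kappa_{2m-1}$ has no zero in $Q$;

(ii) the covariance operator $\mathscr K$ of $X|_Q$ is injective on $L^2(Q)$.

Then there is an estimator, using neither $k_X$ nor $k_U$, with $\|\widehat\beta-\beta\|_{L^2(Q)}=O_P(\rho)$ uniformly over the models in $\mathcal P$ whose slope vanishes outside $Q$.

*Proof.* For $f\in L^2(Q)$, split the integral defining $\mathscr Kf(t)$ at $t$ and differentiate $2m$ times. By (i),

$$(\mathscr Kf)^{(2m)}(t)=\kappa_{2m-1}(t)f(t)+\int_{u<t}\partial_2^{2m}k_+(u,t)f(u)\,du+\int_{u>t}\partial_1^{2m}k_+(t,u)f(u)\,du .$$

Call the right side $\mathscr Tf(t)$. On $L^2(Q)$, the operator $\mathscr T$ is invertible plus compact. With (ii), this shows that $\mathscr Af=(\mathscr Kf,\mathscr Tf)$ is injective and has closed range. Hence $\|\mathscr Af\|\ge c\|f\|$ for some $c>0$. Applied coordinatewise, the same bound holds for Hilbert-valued $f$.

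The proof of (3.8) used only that $k_X$ is of type E. Substituting $\widehat k_+$ into the formulas for $\mathscr K$ and $\mathscr T$ therefore gives an operator $\widehat{\mathscr A}$ with $\|\widehat{\mathscr A}-\mathscr A\|=O_P(\eta)$. Define

$$\widehat\beta=\arg\min_{f\in L^2(Q)}\big\|\widehat{\mathscr A}f-\big(S_h\widehat\gamma,\ (S_h\widehat\gamma)^{(2m)}\big)\big\|,$$

with $h$ as in Step 4.

We next verify (3.9) for $\alpha=0$ and $\alpha=2m$. The first display holds for all $t\in D$ when $f=\beta$. It bounds the $C^{2m+s}$ norm of $\gamma$ near $Q$, which controls the bias. The variance bounds for $U$ and for $\alpha=0$ are unchanged.

By (i), $k_+(u,t)-k_+(t,u)$ vanishes to order $2m-1$ on the diagonal. So the derivatives of $k_X$ of order $2m-2$ are locally Lipschitz. On the square of radius $h$ about $(t,t)$, the kernel is thus within $Ch^{2m-1}$ of a polynomial of degree $2m-2$. For $\alpha=2m$, the functional $\mu\otimes\mu$ annihilates this polynomial. Hence

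$$\operatorname{var}\mu(X)\le Ch^{2m-1-4m}\le Ch^{2\nu_*-4m},$$

as required.

Since $\mathscr A\beta=(\gamma,\gamma^{(2m)})$, the objective at $f=\beta$ is $O_P(\rho+\eta)$. The same is then true at the minimiser, so $\|\widehat{\mathscr A}(\widehat\beta-\beta)\|=O_P(\rho+\eta)$. With probability tending to one, $\widehat{\mathscr A}$ is bounded below by $c/2$. The result follows because $\eta=o(\rho)$. ∎

**Remark 4.** Markov covariates satisfy (i) and (ii), and the slopes in the proof of Theorem 3 are supported in $Q$. The rate in Theorem 4 therefore cannot be improved over its class of covariates.
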